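# A Generating Function Proof of the Cut Type Inequalities for Quadratic Programs with Box Constraints

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the problem

$$(1.1)\qquad (P)\left|\begin{array}{ll}\text{Minimize} & x^TQx+c^Tx\\ \text{Subject to} & 0\le x_i\le 1,\ i=1,\ldots,n,\end{array}\right.$$

in which the symmetric matrix $Q$ may be indefinite. Once each product $x_ix_j$ has its own variable, $(P)$ becomes the minimization of a linear function over

$$(1.2)\qquad QP=\{(x,y)\mid x\in[0,1]^n,\ y_{ij}=x_ix_j\ \text{ for } 1\le i\le j\le n\}.$$

Linear inequalities valid for $QP$ can therefore serve as cutting planes.

For zero-one variables, Padberg [7] introduces the Boolean quadric polytope (BQP) and its clique and cut inequalities. Boros and Hammer [1] and Sherali, Lee and Adams [9] obtain such inequalities from products of two consecutive integers.

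Yajima and Fujie [10, Theorem 3.4] prove that the cut type inequalities, which include the clique type ones, remain valid for the continuous set $QP$. This is their main theorem. Their proof solves a concave minimization problem, separates two sums into integer and fractional parts, and ends with a case analysis.

Burer and Letchford [3, Proposition 5 and Corollary 1] show that every inequality valid for BQP is valid for $QP$. See also Rikun [8] for the underlying property of multilinear functions. Their result, followed by the zero-one calculation, is the simplest earlier proof we know. The recent work of Dey et al. [5] still takes this route.

We prove the theorem of Yajima and Fujie directly, with no reduction to the zero-one case. At any point of $QP$, the left-hand side of the inequality is the second Taylor coefficient of an explicit convex function of one variable. The only calculation is to read off that coefficient.

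Section 2 fixes the notation and records the one elementary fact we need. Section 3 proves the inequalities and then compares the argument with earlier ones.

## 2 Basic Results and Notation

Put $N=\{1,\ldots,n\}$ and $y_{ji}=y_{ij}$. For $S,T\subseteq N$, write

$$V_S(x)=\sum_{i\in S}x_i,\qquad E_S(y)=\sum_{i,j\in S,\ i<j}y_{ij},\qquad E_{S,T}(y)=\sum_{i\in S}\sum_{j\in T}y_{ij}.$$

Thus $E_{S,T}(y)=V_S(x)V_T(x)$ on $QP$. In [10], $E_{S,T}$ is defined only for disjoint sets, and there the two definitions agree. We do not need disjointness. Empty sums are $0$ and empty products are $1$.

**Lemma 2.1** *If $g(t)$ is a finite nonnegative combination of integer powers of $t$, then the coefficient of $h^2$ in the Taylor expansion of $g(1+h)$ is nonnegative.*

**Proof** For $(1+h)^k$ this coefficient is $k(k-1)/2$, which is nonnegative for every integer $k$. □

## 3 Cutting Planes

The clique case shows the idea, although the general proof does not depend on it.

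**Theorem 3.2 (Clique Type Inequality [10])** *Let $S\subseteq N$ and let $\alpha$ be an integer. Every $(x,y)\in QP$ satisfies*

$$(3.3)\qquad E_S(y)-\alpha V_S(x)+\frac{\alpha(\alpha+1)}{2}\ge 0.$$

**Proof** The left-hand side is the coefficient of $h^2$ in $(1+h)^{-\alpha}\prod_{i\in S}(1+x_ih)$. Apply Lemma 2.1 to $t^{-\alpha}\prod_{i\in S}(1-x_i+x_it)$. □

For the main theorem, the second set enters with $t^{-1}$ in place of $t$.

**Theorem 3.3 (Cut Type Inequality [10])** *Let $S,T\subseteq N$ and let $\alpha$ be an integer. Every $(x,y)\in QP$ satisfies*

$$(3.4)\qquad E_S(y)+E_T(y)-E_{S,T}(y)-\alpha V_S(x)+(\alpha+1)V_T(x)+\frac{\alpha(\alpha+1)}{2}\ge 0.$$

**Proof** Since $x\in[0,1]^n$, the function

$$(3.5)\qquad g(t)=t^{-\alpha}\prod_{i\in S}(1-x_i+x_it)\prod_{j\in T}(1-x_j+x_jt^{-1})$$

is a nonnegative combination of integer powers of $t$. At $t=1+h$, its three factors are, modulo $h^3$,

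$$\begin{aligned}
(1+h)^{-\alpha}&\equiv 1-\alpha h+\tfrac12\alpha(\alpha+1)\,h^2,\\
\prod_{i\in S}(1+x_ih)&\equiv 1+V_S(x)\,h+E_S(y)\,h^2,\\
\prod_{j\in T}(1-x_jh+x_jh^2)&\equiv 1-V_T(x)\,h+\bigl(E_T(y)+V_T(x)\bigr)h^2.
\end{aligned}$$

The coefficient of $h^2$ in their product is the left-hand side of (3.4), and it is nonnegative by Lemma 2.1. □

For comparison, we recall the proof based on [1, 3]. Let $S$ and $T$ be disjoint, let $L(x)$ be the left-hand side of (3.4) with $y_{ij}=x_ix_j$, and put $d=V_S(x)-V_T(x)-\alpha$. That proof has three steps.

1. Since $L$ is affine in each variable, the coordinates can be moved one at a time to $0$ or $1$ without increasing $L$.
2. At a zero-one point, expanding $d(d-1)$ and substituting $x_i^2=x_i$ gives $2L=d(d-1)$.
3. A product of two consecutive integers is nonnegative.

Step 1 is needed because the identity in step 2 fails at fractional points. We use instead the identity $2L=g''(1)$, which holds at every point. So no coordinate has to be moved, and no squares $x_i^2$ arise to be eliminated. The box constraints serve only to make the coefficients in (3.5) nonnegative, and step 3 survives as Lemma 2.1.

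This is the sense in which the proof is simpler. Against [10], it removes the auxiliary minimization, the fractional parts and all the cases. Against [1, 3] the saving is modest, since that proof is already short. The result of [3] also covers every valid inequality of BQP, which we do not claim to do.

The ideas behind (3.5) are classical. It is the probability generating function of a shifted, signed sum $Z$ of independent Bernoulli variables, and $g''(1)$ is the expectation of $Z(Z-1)$; see Feller [6, Chapter XI]. Reading a multilinear polynomial as an expectation under independent rounding is standard [2], and this reading links our proof to the one above. Dawson and Sankoff [4] use closely related inequalities between the first two binomial moments. The contribution here is only to obtain (3.4) as a single coefficient of (3.5), a derivation we have not seen elsewhere. The proof uses none of these references.

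Finally, integer weights require no further argument. For $w_0,\ldots,w_n\in\mathbb Z$ and $(x,y)\in QP$, apply Lemma 2.1 to $t^{w_0}\prod_{i\in N}(1-x_i+x_it^{w_i})$. At $t=1+h$ the $i$th factor is $1+w_ix_ih+\binom{w_i}{2}x_ih^2$ modulo $h^3$, where $\binom{w}{2}=w(w-1)/2$. Hence

$$(3.6)\qquad \sum_{1\le i<j\le n}w_iw_jy_{ij}+\sum_{i\in N}\left(w_0w_i+\binom{w_i}{2}\right)x_i+\binom{w_0}{2}\ge 0.$$

These are the inequalities of Boros and Hammer [1], whose validity for $QP$ also follows from [3].
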